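# A Direct Proof of the Individual Hull Theorem for Logit-Based Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete pricing under the finite-mixture logit (FML) model selects one price vector for several customer segments. Zhu, He, and Tawarmalani (2026) formulate it as a mixed-integer program. Their main structural theorem says that the constraints describe the convex hull of one product's price, or of any non-decreasing response to that price, together with one segment's choice probabilities. Their proof combines a projective convexification theorem, a decomposition of hulls along a common simplex, and a triangulation of a product of simplices. We prove the theorem in full without these tools or any other cited result. We represent the normalized variables by intervals and obtain convex multipliers from a single integral. Aligning all intervals on the left attains the lower bound on the response, and moving one product's intervals to the right attains the upper bound. We also give short proofs of the other three theorems of their paper.

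**Keywords:** discrete pricing, finite-mixture logit, convex hull, fractional programming, monotone coupling

## 1 Introduction

A seller who serves several customer segments must often post the same prices to all of them. Under the FML model with finite price ladders, the profit is a sum of ratios, one per segment. Each ratio is easy to optimize alone. The strength of a formulation therefore depends on how it ties each segment's choice probabilities to the common prices.

Zhu et al. (2026) make this link with their *coordinating inequalities*. Their Theorem 3 shows that, for one product and one segment, these inequalities yield the exact convex hull, which they call the *individual hull*. This paper gives an elementary proof of that theorem by writing down the required convex combinations.

### 1.1 Literature Review

The only earlier proof of the general theorem that we know is that of Zhu et al. (2026). It has three stages. Their Lemma 1 replaces the fractional set by a bilinear one, using Theorem 2 of He et al. (2025). Their Lemma 2 splits the bilinear hull into one hull for each pair of products, by recursive use of a result on sets that share a simplex (Schrijver 1983, He and Tawarmalani 2026). Their Lemma 3 computes the convex and concave envelopes for each pair from the staircase triangulation (De Loera et al. 2010, He and Tawarmalani 2022) and a switch of variables.

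For two price levels, an extended formulation of the hull already appears in Section 3.1 of He et al. (2025). It is derived from the projective theorem and from Padberg's (1989) description of the Boolean quadric polytope of an acyclic graph. Related envelope results are given by Tawarmalani et al. (2013) for supermodular functions and by Boland et al. (2017) for bilinear functions on a cube.

The ideas in our proof have known sources. Proving a hull description by representing coordinates as measures of sets is the method of Zuckerberg (2016). Gupte et al. (2020) recast it on an interval and apply it to bilinear functions, and Bärmann and Schneider (2021) extend it. Our two placements of intervals are the extremal couplings of Hoeffding (1940) and Fréchet (1951). The first also underlies the extension of Lovász (1983) and the staircase triangulation, and the second corresponds to the switch of variables in Zhu et al. (2026). Weighting by the denominator is the convex-combination form of the Charnes and Cooper (1962) transformation, and it appears in the proof of Theorem 1 of He et al. (2025). It is also used to recover distributions over assortments from logit sales (Topaloglu 2013, Gallego et al. 2015, El Housni and Hennebelle 2026).

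Our contribution is to apply these ideas to all products at once, directly in the fractional variables.

### 1.2 Contributions

1. We give a self-contained proof of the individual hull theorem for any number of products, any price ladders, and any non-decreasing affine response. It needs no intermediate hull, pairwise decomposition, envelope, or triangulation. The whole argument is in Section EC.1.
2. The proof is constructive. It expresses each point of the hull as a mixture of two explicit distributions over price vectors, neither of which depends on the response function.
3. The same integral shows that the personalized-pricing linear program (LP) and the mixed-integer program (MIP) are exact (Theorems 1 and 2 of Zhu et al. 2026). The same weighting gives a short proof that their LP hierarchy is exact at its last level (their Theorem 4).

The statements are due to Zhu et al. (2026). Only the proofs are offered as new.

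## 2 Discrete Pricing under FML

Let $N=[n]$ be the set of products and $M$ the set of segments. Product $j$ has cost $\chi_j$ and admissible prices $p_{j1}<\dots<p_{jd_j}$. Segment $c$ has share $\omega_c\ge0$ and attraction values $v^c_{jr}=\exp(a_{cj}-b_{cj}p_{jr})$, where $b_{cj}>0$.

Prices are encoded in unary. For $(j,r)\in\mathcal I:=\{(j,r)\mid j\in N,\ r\in[d_j-1]\}$, the binary variable $z_{jr}$ equals one when the price of $j$ exceeds $p_{jr}$. Price vectors thus correspond to the set $V$ of binary points of $\prod_{j\in N}\Delta^{d_j-1}$, where
$$
\Delta^{d_j-1}:=\{z_j\mid 1\ge z_{j1}\ge\dots\ge z_{j,d_j-1}\ge0\}.
$$
Put $\delta^c_0:=1+\sum_j v^c_{j1}$ and $\delta^c_{j,r+1}:=v^c_{j,r+1}-v^c_{jr}$. The total attraction for segment $c$, including the outside option, is
$$
D^c(z):=\delta^c_0+\sum_{(j,r)\in\mathcal I}\delta^c_{j,r+1}z_{jr}.
$$
We use only two properties of the model: $D^c>0$ on $V$, and $\delta^c_{j,r+1}\le0$ for $(j,r)\in\mathcal I$.

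For the objective, put $\gamma^c_0:=\sum_j(p_{j1}-\chi_j)v^c_{j1}$ and $\gamma^c_{j,r+1}:=(p_{j,r+1}-\chi_j)v^c_{j,r+1}-(p_{jr}-\chi_j)v^c_{jr}$. Let $g^c(\rho,y):=\gamma^c_0\rho+\sum_{(j,r)\in\mathcal I}\gamma^c_{j,r+1}y_{jr}$. The pricing problem is
$$
R^*:=\max_{z\in V}\Pi(z),\qquad \Pi(z):=\sum_{c\in M}\omega_c\frac{g^c(1,z)}{D^c(z)}.\tag{DPO}
$$

## 3 Formulations and Their Properties

Section 3.1 recalls the MIP formulation, and Section 3.2 treats the individual hull. Sections 3.3 and 3.4 treat exactness of the formulations and of the hierarchy. We drop the index $c$ when only one segment is involved.

### 3.1 The MIP formulation

For each segment, the variables $\rho$ and $y$ stand for $1/D(z)$ and $z/D(z)$. They satisfy
$$
\delta_0\rho+\sum_{(j,r)\in\mathcal I}\delta_{j,r+1}y_{jr}=1,\tag{1}
$$
$$
\rho\ge y_{j1}\ge\dots\ge y_{j,d_j-1}\ge0\qquad\text{for }j\in N.\tag{2}
$$
The coordinating inequalities, which are built from the bounds of McCormick (1976), are
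$$
L_{ik}(\rho,y)\le z_{ik}\le U_{ik}(\rho,y),\tag{3}
$$
where
$$
\begin{aligned}
L_{ik}&:=\delta_0y_{ik}+\sum_{r=1}^{d_i-1}\delta_{i,r+1}y_{i,\max\{k,r\}}+\sum_{j\ne i}\sum_{r=1}^{d_j-1}\delta_{j,r+1}\min\{y_{ik},y_{jr}\},\\
U_{ik}&:=\delta_0y_{ik}+\sum_{r=1}^{d_i-1}\delta_{i,r+1}y_{i,\max\{k,r\}}+\sum_{j\ne i}\sum_{r=1}^{d_j-1}\delta_{j,r+1}\max\{0,y_{ik}+y_{jr}-\rho\}.
\end{aligned}
$$
We write $L_i$ and $U_i$ for the vectors with these entries. Constraints (1)–(3) are constraints (2)–(4) of Zhu et al. (2026), whose formulation is
$$
\max\Bigl\{\sum_{c\in M}\omega_c\,g^c(\rho^c,y^c)\Bigm| z\in V,\ \text{(1)–(3) for all }c\in M,\ (i,k)\in\mathcal I\Bigr\}.\tag{PriceConv}
$$

### 3.2 The individual hull via two placements of intervals

Fix a segment and a product $i$. Let $\phi$ be a non-decreasing affine function of $z_i$, meaning that the coefficient of each $z_{ik}$ is nonnegative. The price $p_{i1}+\sum_k(p_{i,k+1}-p_{ik})z_{ik}$ is one such function. The individual hull is
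$$
H:=\operatorname{conv}\{h(z)\mid z\in V\},\qquad h(z):=\Bigl(\phi(z_i),\frac1{D(z)},\frac z{D(z)}\Bigr).
$$

The idea of the proof is as follows. Represent each $y_{jr}$ by a subinterval of $[0,\rho]$ of that length, with the intervals of each product nested. The intervals that contain a point $t$ then specify a price vector $\zeta(t)$. Constraint (1) says exactly that $D(\zeta(t))$ is a probability density. When we average $h(\zeta(t))$ against this density, the denominators cancel and we recover $(\rho,y)$, wherever the intervals lie. Only the average response depends on their positions, and two placements give its extreme values.

**Theorem 1** (Zhu et al. 2026, Theorem 3). *A point $(\mu,\rho,y)$ belongs to $H$ if and only if there is $z_i\in\Delta^{d_i-1}$ such that $\mu=\phi(z_i)$, constraints (1) and (2) hold, and (3) holds for all $k\in[d_i-1]$.*

The "unary vector" $z_i$ in the original statement may be fractional, as it must be in a description of a convex hull. Our proof of sufficiency does not use $z_i\in\Delta^{d_i-1}$, so the theorem also holds with $z_i$ ranging over $\mathbb R^{d_i-1}$.

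**Remark 1.** The placements do not depend on $\phi$. For non-decreasing affine responses $\phi_1,\dots,\phi_s$, one distribution therefore attains all the upper bounds $\phi_1(U_i),\dots,\phi_s(U_i)$. This gives the simultaneous hull of their hypographs, as in Remark 1 of Zhu et al. (2026).

**Example 1.** The second segment of the two-product instance in Section 3.2.3 of Zhu et al. (2026) has $D(z)=3-\frac23z_1-\frac56z_2$. Take $i=2$ with price $\phi(z_2)=2+3z_2$, and let $(\rho,y_1,y_2)=(\frac49,\frac29,\frac29)$. Product 1 receives the interval $[0,\frac29]$. The table lists each price vector with its weight, which is length times $D$.

| Interval of product 2 | $0<t<\frac29$ | $\frac29<t<\frac49$ | Mean of $z_2$ |
|---|---|---|---|
| $[0,\frac29]$ | $(1,1)$, weight $\frac13$ | $(0,0)$, weight $\frac23$ | $L_2=\frac13$ |
| $[\frac29,\frac49]$ | $(1,0)$, weight $\frac{14}{27}$ | $(0,1)$, weight $\frac{13}{27}$ | $U_2=\frac{13}{27}$ |

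Both distributions reproduce $(\rho,y)$, and $(\mu,\rho,y)\in H$ exactly when $3\le\mu\le\frac{31}9$. ∎

### 3.3 Exactness for personalized and uniform pricing

The construction exhibits $L_{ik}$ and $U_{ik}$ as probabilities of intervals of length $y_{ik}$. A binary value of $z_{ik}$ then forces this length to be $0$ or $\rho$.

**Corollary 1** (Zhu et al. 2026, Theorems 1 and 2).

*(i) Constraints (1) and (2) describe $\operatorname{conv}\{(1,z)/D(z)\mid z\in V\}$. Hence the LP obtained from (PriceConv) by deleting $z$ and (3) gives the optimal profit when each segment has its own prices.*

*(ii) For $z\in V$, the unique $(\rho,y)$ satisfying (1), (2), and (3) for all $(i,k)\in\mathcal I$ is $(1,z)/D(z)$. Hence (PriceConv) is an exact formulation of (DPO).*

### 3.4 Exactness of the LP hierarchy

Let $\mathcal A$ consist of the subsets of $\mathcal I$ with at most one pair per product, and write $z^\alpha:=\prod_{(j,r)\in\alpha}z_{jr}$ for $\alpha\in\mathcal A$. Form $\alpha\vee(j,r)$ by adding $(j,r)$ to $\alpha$ and keeping only the larger index if product $j$ occurs twice. Then $z^{\alpha\vee(j,r)}=z^\alpha z_{jr}$ on $V$. A *partial assignment* $\beta=\{(j,\ell_j)\}_{j\in S}$ chooses a level $\ell_j\in[d_j]$ for each product in a set $S\subseteq N$.

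Level $\tau$ of the hierarchy of Zhu et al. (2026) has common variables $Z_\alpha$ for $|\alpha|\le\tau$, with $Z_\emptyset=1$. Each segment has variables $W^c_\alpha$ and $\Gamma^c_\beta\ge0$ for $|\alpha|,|\beta|\le\tau+1$. With their flow polytope and linear map written out, the constraints are
$$
\Gamma^c_\beta=\sum_{\ell=1}^{d_j}\Gamma^c_{\beta\cup\{(j,\ell)\}}\qquad\text{for }|\beta|\le\tau\text{ and }j\text{ not assigned by }\beta,\tag{4}
$$
$$
W^c_\alpha=\sum_{\ell_j>r_j,\ j\in S}\Gamma^c_{\{(j,\ell_j)\}_{j\in S}}\qquad\text{for }\alpha=\{(j,r_j)\}_{j\in S},\ |S|\le\tau+1,\tag{5}
$$
$$
Z_\alpha=\delta^c_0W^c_\alpha+\sum_{(j,r)\in\mathcal I}\delta^c_{j,r+1}W^c_{\alpha\vee(j,r)}\qquad\text{for }|\alpha|\le\tau.\tag{6}
$$
For $S=\emptyset$, (5) reads $W^c_\emptyset=\Gamma^c_\emptyset$. Let $R^*_\tau$ be the maximum of $\sum_c\omega_cg^c(\rho^c,y^c)$ under these constraints, where $\rho^c=W^c_\emptyset$ and $y^c_{jr}=W^c_{\{(j,r)\}}$.

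At level $n$, weighting by $D^c$ turns the flow of each segment into a distribution on $V$. These distributions have the same moments, so they coincide. The last step is the inversion familiar from the top level of the Sherali and Adams (1990) hierarchy.

**Theorem 2** (Zhu et al. 2026, Theorem 4). *For $n\ge2$, we have $R^*_2\ge\dots\ge R^*_n=R^*$. At level $n$, the feasible points $(Z,(W^c)_{c\in M})$ form the convex hull of the points given by $Z_\alpha=z^\alpha$ and $W^c_\alpha=z^\alpha/D^c(z)$, for $z\in V$.*

## 4 Conclusions

The two sides of the coordinating inequalities are the means of $z_i$ under two explicit distributions over price vectors, and both distributions reproduce the given choice probabilities. This fact and convexity prove the individual hull theorem. Exactness of the personalized LP and of the MIP follows from the same construction.

## References

Bärmann, A., and O. Schneider (2021). Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267.

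Boland, N., S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink (2017). Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming* 162, 523–535.

Charnes, A., and W. W. Cooper (1962). Programming with linear fractional functionals. *Naval Research Logistics Quarterly* 9, 181–186.

De Loera, J., J. Rambau, and F. Santos (2010). *Triangulations: Structures for Algorithms and Applications*. Springer.

El Housni, O., and U. Hennebelle (2026). A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

Fréchet, M. (1951). Sur les tableaux de corrélation dont les marges sont données. *Annales de l'Université de Lyon, Section A* 14, 53–77.

Gallego, G., R. Ratliff, and S. Shebalov (2015). A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63(1), 212–232.

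Gupte, A., T. Kalinowski, F. Rigterink, and H. Waterer (2020). Extended formulations for convex hulls of some bilinear functions. *Discrete Optimization* 36, 100569.

He, T., S. Liu, and M. Tawarmalani (2025). Convexification techniques for fractional programs. *Mathematical Programming* 213, 107–149.

He, T., and M. Tawarmalani (2022). Tractable relaxations of composite functions. *Mathematics of Operations Research* 47(2), 1110–1140.

He, T., and M. Tawarmalani (2026). Discreteness to convexity: Promotion planning via simplotope triangulation. arXiv:2408.04562.

Hoeffding, W. (1940). Maßstabinvariante Korrelationstheorie. *Schriften des Mathematischen Instituts und des Instituts für Angewandte Mathematik der Universität Berlin* 5.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming* 10, 147–175.

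Padberg, M. (1989). The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming* 45, 139–172.

Schrijver, A. (1983). Short proofs on the matching polyhedron. *Journal of Combinatorial Theory, Series B* 34(1), 104–108.

Sherali, H. D., and W. P. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3(3), 411–430.

Tawarmalani, M., J.-P. P. Richard, and C. Xiong (2013). Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming* 138, 531–577.

Topaloglu, H. (2013). Joint stocking and product offer decisions under the multinomial logit model. *Production and Operations Management* 22(5), 1182–1199.

Zhu, H., T. He, and M. Tawarmalani (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.

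Zuckerberg, M. (2016). Geometric proofs for convex hull defining formulations. *Operations Research Letters* 44(5), 625–629.

# Electronic Companion: Proofs

## EC.1 Proof of Theorem 1

*Necessity.* Since $\delta_{j,r+1}\le0$, each $L_{ik}$ is convex and each $U_{ik}$ is concave. The stated conditions therefore define a convex set, and it suffices to check them at $h(z)$ for $z\in V$. There $\rho=1/D(z)$ and $y=\rho z$. Because $z$ is binary and $z_i$ is ordered, the factor multiplying $\delta_{j,r+1}$ in either $L_{ik}$ or $U_{ik}$ equals $\rho z_{ik}z_{jr}$, including when $j=i$. Hence $L_{ik}=U_{ik}=\rho z_{ik}D(z)=z_{ik}$. Constraints (1) and (2) are immediate.

*Sufficiency.* Let $(\rho,y)$ satisfy (1) and (2). Take any intervals $T_{jr}\subseteq[0,\rho]$ of length $|T_{jr}|=y_{jr}$ such that $T_{j1}\supseteq T_{j2}\supseteq\cdots$ for each $j$. Let $\zeta_{jr}$ be the indicator function of $T_{jr}$. Then $\zeta$ is a step function with values in $V$, and $\int_0^\rho(1,\zeta(t))\,dt=(\rho,y)$. Expanding $D$ and using (1) gives
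$$
\int_0^\rho D(\zeta(t))\,dt=1,\qquad
w_k:=\int_{T_{ik}}D(\zeta(t))\,dt=\delta_0y_{ik}+\sum_{(j,r)\in\mathcal I}\delta_{j,r+1}\,|T_{ik}\cap T_{jr}|.\tag{7}
$$
Thus $D(\zeta(t))$ is a positive probability density on $[0,\rho]$. Since $\phi$ is affine, averaging $h$ against it gives
$$
(\phi(w),\rho,y)=\int_0^\rho h(\zeta(t))\,D(\zeta(t))\,dt\in H.\tag{8}
$$
We apply this to two placements, both admissible by (2). In each, nesting gives $|T_{ik}\cap T_{ir}|=y_{i,\max\{k,r\}}$.

- Take $T_{jr}=[0,y_{jr}]$ for all $(j,r)$. Then $|T_{ik}\cap T_{jr}|=\min\{y_{ik},y_{jr}\}$, so $w=L_i$.
- Move only the intervals of product $i$, to $T_{ik}=[\rho-y_{ik},\rho]$. Then $|T_{ik}\cap T_{jr}|=\max\{0,y_{ik}+y_{jr}-\rho\}$ for $j\ne i$, so $w=U_i$.

Hence $H$ contains $(\phi(L_i),\rho,y)$ and $(\phi(U_i),\rho,y)$. If $\mu=\phi(z_i)$ and (3) holds, then $\phi(L_i)\le\mu\le\phi(U_i)$ because $\phi$ is non-decreasing. So $(\mu,\rho,y)$ lies on the segment between these two points and belongs to $H$. ∎

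## EC.2 Proof of Corollary 1

(i) Each point $(1,z)/D(z)$ with $z\in V$ satisfies (1) and (2). Conversely, (8) with either placement writes every solution of (1) and (2) as a convex combination of such points. The LP objective is linear and separates by segment, which gives the second claim.

(ii) The necessity part of Section EC.1 shows that $(1,z)/D(z)$ is feasible. Let $(\rho,y)$ be any feasible point. By (7), each of $L_{ik}$ and $U_{ik}$ is the mass of an interval of length $y_{ik}$ under a strictly positive probability density on $[0,\rho]$. If $z_{ik}=0$, then $L_{ik}\le0$, which forces $y_{ik}=0$. If $z_{ik}=1$, then $U_{ik}\ge1$, which forces $y_{ik}=\rho$. Thus $y=\rho z$, and (1) gives $\rho=1/D(z)$. This holds for every segment, so the objective of (PriceConv) equals $\Pi(z)$. ∎

## EC.3 Proof of Theorem 2

Given $z\in V$, set $Z_\alpha=z^\alpha$ and $W^c_\alpha=z^\alpha/D^c(z)$. Set $\Gamma^c_\beta=1/D^c(z)$ if the price levels of $z$ agree with $\beta$, and $\Gamma^c_\beta=0$ otherwise. This point satisfies (4)–(6) at every level and has value $\Pi(z)$. Also, a feasible point of level $\tau+1$ restricts to a feasible point of level $\tau$ with the same value. Hence $R^*_2\ge\dots\ge R^*_n\ge R^*$.

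Now take a feasible point of level $n$. Identify complete assignments with elements of $V$, and put $q^c(z):=D^c(z)\Gamma^c_z\ge0$. Repeated use of (4) writes each $\Gamma^c_\beta$ as the sum of $\Gamma^c_z$ over the completions $z$ of $\beta$. Then (5) and (6) give, in turn,
$$
W^c_\alpha=\sum_{z\in V}q^c(z)\frac{z^\alpha}{D^c(z)},\qquad Z_\alpha=\sum_{z\in V}q^c(z)\,z^\alpha\qquad\text{for }\alpha\in\mathcal A.\tag{9}
$$
With $z_{j0}:=1$ and $z_{jd_j}:=0$, the indicator function on $V$ of the complete assignment $(\ell_j)_{j\in N}$ is $\prod_{j\in N}(z_{j,\ell_j-1}-z_{j\ell_j})$. This is a linear combination of the monomials $z^\alpha$ with $\alpha\in\mathcal A$. The second equation in (9) therefore determines $q^c$ from $Z$ alone.

So all $q^c$ equal a single $q$, and $\sum_z q(z)=Z_\emptyset=1$. By (9), the point $(Z,(W^c)_{c\in M})$ is the $q$-average of the points constructed in the first paragraph. This proves the convex hull statement. Its value is $\sum_zq(z)\Pi(z)\le R^*$, so $R^*_n=R^*$. ∎
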